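# Bias of Estimators and the Cost of Removing It

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of the bias of minimum training error estimation can be removed when the number $m$ of parameters grows with the number $n$ of examples, and how much computation this takes. The setting is a linear predictor with sub-Gaussian inputs, a loss with finitely many bounded derivatives, and an expected loss which is strongly convex on a known ball containing a stationary point. The model may be misspecified, and the target is one coordinate of that point.

There are two different limits. For Huber's loss, with outputs of bounded conditional density and $m\le n/(\log n)^6$, the minimax error is $n^{-1/2}+(m/n)^{5/4}$ up to logarithmic factors. In polynomial time the error $n^{-1/2}+m/n$ is attainable up to such factors. When $m$ is a power of $n$, no polynomial-time estimator improves on this by a power of $n$, unless worst-case lattice problems have polynomial-time quantum algorithms. We determine both exponents for a class of piecewise polynomial losses which also contains Tukey's biweight, and for the worst loss with any given number, at least three, of bounded derivatives.

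## 1 Introduction

Murata [2001] writes the bias of the minimum training error estimator as $b/n+o(1/n)$ and proposes to cancel it with a regularization term, in the spirit of Firth [1993]. Kosmidis and Lunardon [2024] give an empirical penalty which does so in fixed dimension. Murata also points out that $b$ is expensive to compute in a large system. This is where the correction matters most, because a single coordinate of $b$ can be of order $m$. The bias then exceeds the standard error once $m\gg\sqrt n$.

In robust regression the problem of growing dimension goes back to Huber [1973]. Larger dimensions can be handled when the errors are independent of the inputs (Mammen [1989], Lei et al. [2018]). Without this assumption, Lin et al. [2024] show that the jackknife reaches $m\approx n^{2/3}$ for losses with four derivatives, a condition which excludes Huber's loss. For general functionals of smoothness $k$, bias correction leaves an error $(m/n)^{k/2}$, and this is minimax optimal in the Gaussian shift model (Koltchinskii and Zhilova [2021]; see Koltchinskii and Li [2023] and Chang and Kuchibhotla [2026] for other models).

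We show that, for learning with linear predictors, the order $(m/n)^{k/2}$ is a limit of computation and not of information. The table gives the dimensions at which $\sqrt n$-consistent estimation of one coordinate ends, under the conditions of Sections 2 and 5. The negative half of the middle column rests on the hardness of lattice problems.

| loss | polynomial time | unrestricted |
|---|---|---|
| Huber | $n^{1/2}$ | $n^{3/5}$ |
| Tukey's biweight | $n^{2/3}$ | $n^{5/7}$ |
| worst loss with $j\ge3$ bounded derivatives | $n^{1-1/(j-1)}$ | $n^{1-1/j}$ |

The estimator which passes the computational limit first fits a sub-Gaussian distribution to the examples. It then uses this distribution to evaluate the part of the bias which no Taylor expansion captures.

## 2 Losses and Decomposition of Bias

Let $z_1,\dots,z_n$ be i.i.d. examples from an environment $P$, where $z=(x,y)$ and $x\in\mathbb R^m$. The pointwise loss and the expected loss are

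$$d(z,\theta)=\ell(y,x^\top\theta),\qquad L_P(\theta)=E\{d(Z,\theta)-d(Z,0)\}.$$

We write $\ell^{(j)}$ for derivatives in the second argument. Fix an integer $k\ge2$ and numbers $0<\beta\le1$, $B\ge1$, $R>0$. We assume that $\ell(y,\cdot)$ is $C^{k-1}$, that $\ell^{(k-1)}$ is an indefinite integral of a given function $\ell^{(k)}$, and that $|\ell^{(j)}|\le B$ for $1\le j\le k$.

Let $\mathcal P$ be the class of environments with the following properties.

**(P1)** $E\exp\{(x^\top v)^2/B^2\}\le2$ for every unit vector $v$.

**(P2)** For all $x,t,t'$, the difference $D=\ell^{(k)}(y,t)-\ell^{(k)}(y,t')$ satisfies

$$|E(D\mid x)|\le B|t-t'|,\qquad E(D^2\mid x)\le B|t-t'|^{2\beta}.$$

**(P3)** On $\Theta=\{|\theta|\le R\}$ we have $\nabla^2L_P\succeq I/B$, and $\nabla L_P(\theta^*)=0$ for some $\theta^*\in\Theta$.

Condition (P2) holds, for large $B$, in two basic cases.

- If $\ell^{(k+1)}$ is bounded, it holds with $\beta=1$ in every environment.
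- Suppose that $\ell(y,t)=\rho(y-t)$, that $\rho^{(k)}$ has total variation $V$, and that the conditional density of $y$ is at most $M$. The two expectations are then at most $MV|t-t'|$ and $MV^2|t-t'|$, so $\beta=1/2$.

Huber's loss, $\rho''=1_{[-1,1]}$, is of the second type with $k=2$. Tukey's biweight, $\rho'(r)=r(1-r^2)_+^2$, is of this type with $k=3$.

Our target is $\tau=u^\top\theta^*$ for a given unit vector $u$. With $Q=\nabla^2L_P(\theta^*)$, the classical first order error is

$$S_n=-\frac1n\sum_{p=1}^n u^\top Q^{-1}\nabla d(z_p,\theta^*).\tag{1}$$

Throughout the paper

$$2\le m\le \frac n{(\log n)^6},\qquad \delta=\sqrt{\frac mn},\qquad \varepsilon=\delta(\log n)^2\le\frac1{\log n},\tag{2}$$

and $n$ is sufficiently large. Constants $c,C>0$ depend only on the loss and on $k,\beta,B,R$, all of which the estimators may use. The symbols $O_p$ and $o_p$ are uniform in $m$, $u$ and $P\in\mathcal P$.

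Given a point $\theta_0$ and a matrix $A$, let $T_P(v)$ be the Taylor polynomial of degree $k-1$ of $v\mapsto\nabla L_P(\theta_0+v)$ at $0$. Define

$$v_0=0,\qquad v_{l+1}=v_l-AT_P(v_l),\qquad F_P(v)=u^\top A\{\nabla L_P(\theta_0+v)-T_P(v)\}.\tag{3}$$

**Lemma 1** *From $2\lfloor n/\log n\rfloor$ examples one can compute $\theta_0\in\Theta$ and $A$ such that, with probability $1-o(1)$,*

$$|\theta_0-\theta^*|\le\varepsilon,\qquad \|A-Q^{-1}\|\le C\varepsilon.\tag{4}$$

*On this event $|v_l|\le2\varepsilon$ for all $l$, and*

$$\tau=u^\top(\theta_0+v_k)-F_P(v_1)+O(\varepsilon^{k+1}).\tag{5}$$

*With the same $\theta_0$ and $A$, every $P'\in\mathcal P$ satisfies*

$$|F_{P'}(v)|\le C\varepsilon^k,\qquad|\nabla F_{P'}(v)|\le C\varepsilon^{k-1}\qquad(|v|\le2\varepsilon).\tag{6}$$

See Appendix A for the proof. From now on we condition on a pair $(\theta_0,A)$ satisfying (4), and work with the remaining examples.

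## 3 Removing Bias in Polynomial Time

The vector $v_k$ is a polynomial of bounded degree in expectations under $P$. It can be estimated without bias by giving each factor its own block of examples. This is a known device; see Koltchinskii and Li [2023].

**Lemma 2** *The statistic $\hat v$ constructed in Appendix B satisfies $E\hat v=v_k$ and*

$$u^\top(\hat v-v_k)=S_n+o_p(n^{-1/2}).$$

Dropping $F_P(v_1)$ from (5) and using (6), we obtain the first bound.

**Theorem 1** *The estimator $\hat\tau=u^\top(\theta_0+\hat v)$ uses $O(nm^2)$ arithmetic operations and evaluations of the $\ell^{(j)}$. In the range (2), uniformly over $\mathcal P$,*

$$\hat\tau-\tau=S_n+o_p(n^{-1/2})+O_p(\varepsilon^{k}).\tag{7}$$

## 4 Removing Bias with a Fitted Environment

To do better we must estimate $F_P(v_1)$, an unknown function at an unknown point. The point is a mean:

$$v_1=EW,\qquad W=-A\nabla d(Z,\theta_0),\qquad \|EWW^\top\|\le C.\tag{8}$$

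A sample mean of $W$ typically misses $v_1$ by a distance of order $\delta$. Over this distance $F_P$ may change by $\delta^k$, so substitution gains nothing, even if $F_P$ is known.

We divide the remaining examples into two halves. The first half selects an environment which imitates $P$, by the minimum distance principle (Donoho and Liu [1988]).

**Lemma 3** *From the first half one can select $P'\in\mathcal P$ such that, with probability $1-o(1)$,*

$$\sup_{|v|\le2\varepsilon}|F_{P'}(v)-F_P(v)|\le C\varepsilon^{k+\beta}.$$

The second half evaluates $F_{P'}$ at $v_1$.

**Lemma 4** *Let $P'\in\mathcal P$ be given. Let $W_1,W_2,\dots$ be i.i.d. with an unknown mean $\mu$, where $|\mu|\le2\varepsilon$ and $\|EWW^\top\|\le C$. Let $N$ be an independent Poisson variable with mean $n/8$. There is a function $\hat F$ of $W_1,\dots,W_N$, constructed from $P',\theta_0,A,u$, such that*

$$E\{\hat F-F_{P'}(\mu)\}^2\le C\varepsilon^2/n.$$

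Appendices C and D contain the proofs.

In Lemma 4 we replace $F_{P'}$ by an entire function and estimate that function without bias, as in Lepski et al. [1999] and Cai and Low [2011]. For a general function, the variance of this method explodes when the smoothing scale is far below $\delta$. The new point is that $F_{P'}$ is an average of functions of $x^\top v$ over sub-Gaussian directions $x$. The variance is then governed by the inner product of two independent inputs, which has size $\sqrt m$. This lets us smooth at the much finer scale $m^{1/4}/\sqrt n$.

The empirical distribution cannot take the place of $P'$ in this argument. Two draws from it coincide with probability about $1/n$, and their inner product then has size $m$. Finding a sub-Gaussian substitute requires a search.

Put $\tilde\tau=\hat\tau-\hat F$. If $N$ exceeds the size of the second half, which has probability at most $\exp(-cn)$, we set $\hat F=0$. Eq.(5) and Lemmas 2, 3 and 4 give our main upper bound.

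**Theorem 2** *In the range (2), uniformly over $\mathcal P$,*

$$\tilde\tau-\tau=S_n+o_p(n^{-1/2})+O_p(\varepsilon^{k+\beta}).\tag{9}$$

Thus $\tilde\tau-\tau=S_n+o_p(n^{-1/2})$ whenever $m(\log n)^4=o(n^{1-1/(k+\beta)})$. The summands of (1) have bounded third moments. If their variance stays away from zero, $\tilde\tau$ is then asymptotically normal with the same variance formula as in fixed dimension.

## 5 Limits of Bias Removal

Let $\ell(y,t)=\rho(y-t)$ and $\psi=\rho'$, and let $\varphi$ be the standard normal density. We treat two kinds of losses.

A *spline loss of order $k$* is an even, piecewise polynomial $\rho$ with finitely many pieces, which is $C^{k-1}$ but not $C^k$. We also require that $\rho''$ has compact support and that $\int\rho''\varphi>0$. Huber's and Tukey's losses qualify. For these losses we take $\beta=1/2$.

For the second kind, let $\chi(r)=\exp\{1-1/(1-r^2)\}$ on $(-1,1)$, and $\chi=0$ elsewhere. The *lacunary loss of order $k$* is given by

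$$\psi(r)=\int_0^r\chi(t/2)\,dt+\chi(r)\sum_{j\ge j_0}j^{-2}2^{-jk}\sin(2^jr),\tag{10}$$

with $j_0$ so large that $\rho$ is convex. It has $k+1$ bounded continuous derivatives, and we take $\beta=1$.

In this section $u=(1,0,\dots,0)^\top$. The radius $R$ is arbitrary if $\rho$ is convex, and sufficiently small otherwise. The constant $B$ is sufficiently large.

Both lower bounds use one family of environments $P_{w,f}$. The input is $x=(s,\xi)$, where $s$ is a fair sign and $\xi\sim N(0,I_{m-1})$ is independent of $s$. For an odd function $f$, the output is

$$y=\xi^\top w+r,\qquad\text{where } r \text{ given } x \text{ has density }\varphi(r)+sf(r).\tag{11}$$

**Lemma 5** *There is $0<c_0\le1/2$ such that $P_{w,f}\in\mathcal P$ whenever $|f|\le c_0\varphi$ and $|w|\le R/2$. In this case $\theta^*=(\tau_f,w)$, where $\tau_f$ does not depend on $w$,*

$$\tau_0=0,\qquad |\tau_f|\ge c\Big|\int\psi f\Big|,$$

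*and $E\{\psi(y-x^\top\theta^*)\mid x\}=0$.*

The proof is in Appendix E. So the following bounds hold even when the input distribution is known, the conditional density is at most one, and the linear model is correct. It is enough that the shape of the noise depends on one binary input.

**Theorem 3** *For a spline or lacunary loss of order $k$, in the range (2), every estimator $\check\tau$ satisfies*

$$\sup_{P\in\mathcal P}P\Big(|\check\tau-\tau|\ge c\big\{n^{-1/2}+\delta^{k+\beta}(\log n)^{-3k-2}\big\}\Big)\ge\frac13.$$

This is proved in Appendix F. Hence Theorem 2 is optimal up to logarithmic factors for each of these losses.

We turn to computation. A *polynomial-time estimator* is a randomized algorithm which reads binary digits of the examples and stops within a polynomial number of steps. The *continuous learning with errors* problem (CLWE) in dimension $q$ asks us to distinguish two kinds of i.i.d. pairs $(a_p,\vartheta_p)$, where $a_p\sim N(0,I_q)$. In the null case $\vartheta_p$ is an independent uniform angle. In the planted case

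$$\vartheta_p=6\sqrt q\,a_p^\top e+\zeta_p\pmod{2\pi},\tag{12}$$

where $\zeta_p\sim N(0,1)$ is independent noise and $e$ is a hidden, uniformly distributed unit vector common to all pairs.

We use the following theorem of Bruna et al. [2021]. If a polynomial-time algorithm distinguishes these cases with an advantage bounded away from zero, then the worst-case lattice problems GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time. In their normalization, (12) has noise width $1/\sqrt{2\pi}$ and frequency $6\sqrt{q/(2\pi)}$, which meets their requirement of at least $2\sqrt q$.

**Theorem 4** *Consider a spline loss of order $k$ with rational knots and coefficients, or the lacunary loss of order $k$. Fix $0<\alpha<1$ and $\eta>0$, and let $m=\lfloor n^\alpha\rfloor$. Suppose that a polynomial-time estimator satisfies*

$$\inf_{P\in\mathcal P}P\big(|\check\tau-\tau|\le n^{-\eta}\delta^k\big)\ge\frac23$$

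*for all large $n$. Then CLWE is solvable in polynomial time, and the above lattice problems have polynomial-time quantum algorithms.*

Appendix G gives the reduction. Oscillation along a hidden direction is a known source of hardness (Diakonikolas et al. [2017]), and CLWE has been used in this way for agnostic learning (Diakonikolas et al. [2023]). Here the hidden direction has to be the regression vector itself, which is easy to estimate to accuracy $\delta$. We therefore place the secret inside its posterior uncertainty.

Comparing the four theorems with $n^{-1/2}$ gives the table of Section 1.

**Corollary 5** *For the losses of Theorem 4, let $m=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$. Consider estimators whose error is $O_p(n^{-1/2})$ uniformly over $\mathcal P$.*

1. *Such an estimator exists if $\alpha<1-1/(k+\beta)$, and none exists if $\alpha>1-1/(k+\beta)$.*
2. *A polynomial-time one exists if $\alpha<1-1/k$. None exists if $\alpha>1-1/k$, unless the above lattice problems have polynomial-time quantum algorithms.*

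## 6 Conclusion

For the losses of Section 5, the bias has three layers. Down to the order $(m/n)^{k/2}$ it can be removed efficiently. Between this order and $(m/n)^{(k+\beta)/2}$ it can be removed, but doing so uniformly is at least as hard as CLWE. Below that, the examples do not contain the necessary information.

Theorem 4 covers every regularization term and every rule for its size, provided that the resulting estimator runs in polynomial time. For Huber's loss, and for some convex losses with three derivatives, no such method improves the exponent of the classical order $m/n$ uniformly, if the lattice problems are hard.

We have not determined the logarithmic factors. Losses with a discontinuous first derivative and networks with hidden layers are not covered.

## A Proof of Lemma 1

By (P1), $\|x^\top v\|_{L^j}\le C\sqrt j\,|v|$ for $j\ge1$. We use this together with Hölder's inequality throughout.

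Put $\lambda(x,t)=E\{\ell'(y,t)\mid x\}$. By the assumptions on $\ell$ and (P2), the $t$-derivatives $\lambda^{(j)}$, $0\le j\le k-1$, are bounded by $B$ and are $B$-Lipschitz. Since

$$\nabla^{j+1}L_P(\theta)[a_0,\dots,a_j]=E\Big\{\lambda^{(j)}(x,x^\top\theta)\prod_{i=0}^jx^\top a_i\Big\},$$

the derivatives of $L_P$ of orders $1,\dots,k$ are bounded by $C$ and are $C$-Lipschitz as multilinear forms. Hence $H(v)=\nabla L_P(\theta_0+v)-T_P(v)$ satisfies

$$|H(v)|\le C|v|^k,\qquad\|\nabla H(v)\|\le C|v|^{k-1}.\tag{13}$$

This holds in every environment of $\mathcal P$, which gives (6) once (4) is known.

Let $n_0=\lfloor n/\log n\rfloor$. Divide $n_0$ examples into $\lceil B^4\log n\rceil$ equal batches. Starting from $0$, take one gradient step of size $B^{-3}$ with the mean gradient of each batch, projecting onto $\Theta$ each time.

On $\Theta$ we have $I/B\preceq\nabla^2L_P\preceq B^3I$. Each step therefore multiplies $E|\theta-\theta^*|^2$ by at most $(1-B^{-4})^2$ and adds a variance of at most $Cm(\log n)^2/n$. The last iterate $\theta_0$ has mean squared error at most $C\varepsilon^2/(\log n)^2$. Markov's inequality gives the first half of (4).

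Let $\hat Q$ be the mean of $\ell''(y,x^\top\theta_0)xx^\top$ over $n_0$ further examples. Bernstein's inequality on a $1/4$-net of the unit sphere gives

$$P\big(\|\hat Q-\nabla^2L_P(\theta_0)\|>\varepsilon\big)\le2\cdot9^m\exp(-cn_0\varepsilon^2)=o(1).$$

Thus $A=\hat Q^{-1}$ satisfies the second half of (4). If $\hat Q$ is singular we set $A=I$.

Put $v^*=\theta^*-\theta_0$ and $\Phi(v)=v-AT_P(v)$. By (4), $\Phi$ is $C\varepsilon$-Lipschitz on $|v|\le2\varepsilon$. From $T_P(v^*)+H(v^*)=0$ we get

$$v_{l+1}-v^*=\Phi(v_l)-\Phi(v^*)+AH(v^*).\tag{14}$$

Induction from $|v_0-v^*|\le\varepsilon$ yields $|v_l|\le2\varepsilon$ and $|v_l-v^*|\le C\varepsilon^{\min(l+1,k)}$. Eq.(14) with $l=k-1$ now gives

$$v_k-v^*=AH(v^*)+O(\varepsilon^{k+1}).$$

Finally $|v_1-v^*|\le C\varepsilon^2$, so $H(v^*)=H(v_1)+O(\varepsilon^{k+1})$ by (13). This proves (5). ∎

## B Proof of Lemma 2

Write $T_P(v)=\sum_{j=0}^{k-1}T_j[v,\dots,v]$, where

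$$T_j[a_1,\dots,a_j]=\frac1{j!}E\Big\{x\,\ell^{(j+1)}(y,x^\top\theta_0)\prod_{i=1}^jx^\top a_i\Big\}.$$

We define $\hat v_l$ on a block of examples recursively, with $\hat v_0=0$. To form $\hat v_{l+1}$, divide the block into $k$ equal parts.

The first $k-1$ parts give independent copies $\hat v^{(1)},\dots,\hat v^{(k-1)}$ of $\hat v_l$. The last part gives empirical versions $\hat T_j$ for $j\ge1$. The whole block gives $\hat T_0$. Set

$$\hat v_{l+1}=-A\hat T_0+(I-A\hat T_1)\hat v^{(1)}-A\sum_{j=2}^{k-1}\hat T_j[\hat v^{(1)},\dots,\hat v^{(j)}].\tag{15}$$

Let $\hat v=\hat v_k$, computed on all remaining examples. Every block in the recursion has at least $cn$ examples. The cost is $O(nm)$, because the tensors need not be formed. The factors of each product in (15) are independent, so $E\hat v_l=v_l$.

We show by induction that $\operatorname{Cov}(\hat v_l)\preceq CI/n$. This hypothesis implies $E|\hat v_l|^2\le C\varepsilon^2$. Take the inner product of (15) with a unit vector, and consider the term of order $j\ge1$.

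Its conditional variance given the copies is at most $Cn^{-1}\prod_{i\le j}|\hat v^{(i)}|^2$, whose mean is at most $C\varepsilon^{2j}/n$.

For $j=1$, its conditional mean has variance at most $C\varepsilon^2/n$, since $\|I-AT_1\|\le C\varepsilon$. For $j\ge2$, the conditional mean is a bounded multilinear form in the copies. The Efron–Stein inequality bounds its variance by

$$\frac Cn\sum_{i\le j}\ \prod_{i'\le j,\ i'\ne i}E|\hat v^{(i')}|^2\le\frac{C\varepsilon^2}n.$$

So all terms except $-A\hat T_0$ have variance at most $C\varepsilon^2/n$, and that term has variance at most $C/n$. This completes the induction and shows that

$$u^\top(\hat v-v_k)=-u^\top A(\hat T_0-T_0)+O_p(\varepsilon/\sqrt n).$$

By (4), $u^\top A\nabla d(Z,\theta_0)$ and $u^\top Q^{-1}\nabla d(Z,\theta^*)$ differ by at most $C\varepsilon$ in $L^2$. Hence their centered sample means differ by $O_p(\varepsilon/\sqrt n)$. Restoring the $2n_0$ omitted examples changes the latter mean by $O_p((n\log n)^{-1/2})$. ∎

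## C Proof of Lemma 3

Put $t_0=x^\top\theta_0$ and $t=x^\top v$. Taylor's formula shows that $F_P(v)$ is the expectation of

$$u^\top Ax\,\frac{t^{k-1}}{(k-2)!}\int_0^1(1-a)^{k-2}\{\ell^{(k)}(y,t_0+at)-\ell^{(k)}(y,t_0)\}\,da.\tag{16}$$

By the second inequality of (P2), the $L^2$ norm of (16) is at most $C|v|^{k-1+\beta}$.

Take an $\varepsilon^2$-net of the ball $|v|\le2\varepsilon$ with at most $(1+4/\varepsilon)^m\le n^m$ points. Divide the first half of the examples into $\lceil16m\log n\rceil$ equal groups. For $v$ in the net, let $M_v$ be the median of the group means of (16). By Chebyshev's and Hoeffding's inequalities,

$$|M_v-F_P(v)|\le C\varepsilon^{k-1+\beta}\sqrt{\frac{m\log n}n}\le\varepsilon^{k+\beta}\tag{17}$$

except with probability $n^{-2m}$. Thus (17) holds on the whole net with probability at least $1-n^{-m}$.

The space $C^k(\mathbb R^m)$, with locally uniform convergence of derivatives, is separable and metrizable. Fix a sequence in $\mathcal P$ whose expected losses are dense in $\{L_P:P\in\mathcal P\}$. Let $P'$ be its first member with $|F_{P'}(v)-M_v|\le2\varepsilon^{k+\beta}$ on the net, or its first member if there is none. This choice is measurable.

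When (17) holds on the net, such a member exists by density, and $|F_{P'}-F_P|\le3\varepsilon^{k+\beta}$ there. By (6), passing from the net to the ball adds at most $C\varepsilon^{k+1}$. ∎

## D Proof of Lemma 4

Here $\lambda$ is the function of Appendix A for $P'$, and $E'$ denotes expectation under $P'$. Put

$$\nu=n/8,\qquad \Sigma=EWW^\top,\qquad h^2=\frac{\sqrt m\,\log n}n.$$

Then $h\le\varepsilon$ and $h^4\le\varepsilon^2/n$.

*Smoothing.* Let $K$ be a real even Schwartz function of integral one whose Fourier transform is supported in $[-1,1]$. Let $\lambda_h(x,\cdot)$ be the convolution of $\lambda(x,\cdot)$ with $K(\cdot/h)/h$. Since $\lambda'$ is $B$-Lipschitz,

$$|\lambda_h-\lambda|\le Ch^2,\qquad|\lambda_h'-\lambda'|\le Ch,\qquad|\lambda_h^{(j)}|\le Ch^{2-j}\quad(j\ge2).\tag{18}$$

The last bound follows from the case $j=2$ by Bernstein's inequality for band-limited functions, so its constant does not depend on $j$. Define

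$$G(v)=E'\Big[u^\top Ax\Big\{\lambda_h(x,x^\top\theta_0+x^\top v)-\sum_{j=0}^{k-1}\lambda^{(j)}(x,x^\top\theta_0)\frac{(x^\top v)^j}{j!}\Big\}\Big].$$

By (6) and (18),

$$|G(\mu)-F_{P'}(\mu)|\le Ch^2,\qquad|\nabla G(\mu)|\le C\varepsilon.\tag{19}$$

*Derivatives.* For $j\ge2$, differentiation gives $\nabla^jG(\mu)=E'\{\gamma_j(x)x^{\otimes j}\}$ with a scalar function satisfying $\|\gamma_j\|_{L^2}\le Ch^{2-j}$.

Let $x,x'$ be independent inputs from $P'$. Conditioning on $x'$, we find

$$\|x^\top\Sigma x'\|_{L^{2j}}\le C\sqrt j\,\big\||x'|\big\|_{L^{2j}}\le Cj\sqrt m.$$

By the Cauchy–Schwarz inequality,

$$E\big(\nabla^jG(\mu)[W_1,\dots,W_j]\big)^2=E'\{\gamma_j(x)\gamma_j(x')(x^\top\Sigma x')^j\}\le Ch^{4-2j}(Cj\sqrt m)^j.\tag{20}$$

*The statistic.* For a smooth function $\Gamma$ put

$$U(\Gamma)=\sum_{j=0}^N\nu^{-j}\sum_{p_1<\dots<p_j\le N}\nabla^j\Gamma(0)[W_{p_1},\dots,W_{p_j}],$$

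and let $\hat F=U(G)$.

For $\Gamma_a(v)=\exp(a^\top v)$ we have $U(\Gamma_a)=\prod_{p\le N}(1+a^\top W_p/\nu)$. The Poisson generating function gives

$$EU(\Gamma_a)=\exp(a^\top\mu),\qquad EU(\Gamma_a)U(\Gamma_{a'})=\exp\{(a+a')^\top\mu+a^\top\Sigma a'/\nu\}.$$

Compare coefficients in these absolutely convergent power series. Powers of linear forms span the polynomials, so every polynomial $\Gamma$ satisfies

$$EU(\Gamma)=\Gamma(\mu),\qquad\operatorname{Var}U(\Gamma)=\sum_{j\ge1}\frac{E(\nabla^j\Gamma(\mu)[W_1,\dots,W_j])^2}{j!\,\nu^j}.\tag{21}$$

This is an instance of the Fock space isometry of Last and Penrose [2011].

For $\Gamma=G$, Eqs.(19) and (20) and the inequality $j^j\le3^jj!$ bound the series in (21) by

$$\frac{C\varepsilon^2}n+Ch^4\sum_{j\ge2}\Big(\frac{C\sqrt m}{nh^2}\Big)^j=\frac{C\varepsilon^2}n+Ch^4\sum_{j\ge2}\Big(\frac C{\log n}\Big)^j\le\frac{C\varepsilon^2}n.\tag{22}$$

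*Passage to the limit.* Apply (21) to the Taylor polynomial $G_J$ of $G$ at $0$, and let $J\to\infty$ with $n$ fixed.

By (18), the coefficient which replaces $\gamma_j$ converges pointwise to $\gamma_j$. It is bounded by $C|u^\top Ax|h^{2-j}\exp(|x^\top\mu|/h)$, which is square integrable by (P1). The calculations (20) and (22) therefore give a summable bound independent of $J$. The terms of order $0$ and $1$ converge in the same way.

By dominated convergence, $G_J(\mu)\to G(\mu)$, and $\operatorname{Var}U(G_J)$ tends to the series for $G$. Also $U(G_J)=\hat F$ once $J\ge N$. Fatou's lemma gives $E\{\hat F-G(\mu)\}^2\le C\varepsilon^2/n$, and (19) completes the proof. ∎

## E Proof of Lemma 5

The input is sub-Gaussian with covariance $I$, and the conditional density is at most one. So (P1) and (P2) hold.

For $\theta\in\Theta$ put $\Delta=\theta-(0,w)$. Then

$$\nabla^2L(\theta)=E\{xx^\top\rho''(r-x^\top\Delta)\},\qquad E\{\rho''(r-t)\mid x\}=(\rho''*\varphi)(t)+O(c_0).$$

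The function $\rho''*\varphi$ is Lipschitz and positive at $0$. Hence $\nabla^2L\succeq cI$ when $R$ and $c_0$ are small.

If $\rho$ is convex, the conditional expectation is at least $(\rho''*\varphi)(t)/2>0$. Restricting to $|x^\top\Delta|\le CR$ then gives $\nabla^2L\succeq cI$ for every fixed $R$.

Since $\psi$ and $f$ are odd,

$$E\{\psi(r-st)\mid x\}=s\,g(t),\qquad g(t)=\int\psi(r-t)\{\varphi(r)+f(r)\}\,dr.$$

We have $g(t)=-\partial_1L(t,w)$, so $-C\le g'\le-c$ on $|t|\le R/2$. Moreover $g(0)=\int\psi f=O(c_0)$. For small $c_0$, the function $g$ therefore has a unique zero $\tau_f$ in this interval, and $|\tau_f|\ge c|g(0)|$.

At $(\tau_f,w)$ the conditional mean of $\psi$ vanishes, and so does $\nabla L$. ∎

## F Proof of Theorem 3

Suppose that mixtures over $w$ of $P_{w,0}^n$ and of $P_{w,f}^n$ are within $1/3$ in total variation. Then every estimator errs by at least $|\tau_f|/2$, with probability at least $1/3$, in one of these environments. It suffices to obtain each term of the bound separately.

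For the first term take $w=0$ and $f=cn^{-1/2}\psi\varphi$. The $\chi^2$ divergence of one example is at most $Cc^2/n$, while $\int\psi f$ is of order $n^{-1/2}$. A small $c$ gives the claim.

*The perturbation.* For the second term, let $\Omega=2^j$ satisfy $(\log n)^3\le\Omega\delta<2(\log n)^3$. Put

$$f_1(r)=\frac{\delta}{\sqrt\sigma\,\Omega^k}\frac{d^k}{dr^k}\Big[\chi\Big(\frac{r-r_0}\sigma\Big)\cos\{\Omega(r-r_0)+\phi\}\Big],\qquad f(r)=f_1(r)-f_1(-r).$$

Since $\psi$ is odd, $\int\psi f=2\int\psi f_1$.

For a spline loss take $\sigma=\delta$ and $\phi=0$, and let $r_0$ be a point where $\rho^{(k)}$ has a jump $J\ne0$. Integrating by parts $k$ times gives

$$\Big|\int\psi f_1\Big|=\delta^{1/2}\Omega^{-k}|J+O(\delta)|.$$

For the lacunary loss take $\sigma=1$ and $r_0=0$. For any fixed Schwartz function $\Phi$, Eq.(10) gives

$$\int\Phi(r)\exp(i\Omega r)\psi(r)\,dr=\frac i2j^{-2}\Omega^{-k}\int\Phi\chi+O(\Omega^{-k-1}).\tag{23}$$

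Indeed, all other contributions are Fourier transforms of fixed Schwartz functions at frequencies of modulus at least $\Omega/2$, with summable coefficients. Apply (23) to $\chi$ and its derivatives. A suitable $\phi$ then gives $|\int\psi f_1|\ge c\,\delta j^{-2}\Omega^{-k}$.

In both cases $f$ is supported in a fixed interval, $\|f\|_\infty\le C\sqrt\delta\to0$, and $\|f\|_2\le C\delta$. Lemma 5 applies and yields

$$|\tau_f|\ge c\,\delta^{k+\beta}(\log n)^{-3k-2}.$$

The standard estimate $|\hat\chi(\omega)|\le C\exp(-c\sqrt{|\omega|})$ and $\Omega\sigma\ge(\log n)^3$ give

$$\int_{|\omega|\le\Omega/2}|\hat f(\omega)|^2d\omega\le n^{-3}.\tag{24}$$

*Splitting the examples.* Let $w$ be uniform in the ball of radius $\delta$ in $\mathbb R^{m-1}$. In (11), replace $\xi^\top w$ by its truncation $t_w$ to $[-1,1]$. This changes the law of the sample by at most $2n\exp\{-1/(2\delta^2)\}=o(1)$.

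Choose a fixed interval $I$ containing $\operatorname{supp}f+[-1,1]$. Choose $a>0$ with $\varphi(y-t)\ge2a$ for $y\in I$ and $|t|\le1$. The conditional density of $y$ is the sum of two nonnegative parts,

$$\{\varphi(y-t_w)-a1_I(y)\}+\{a1_I(y)+sf(y-t_w)\}.$$

Their masses do not depend on $x$, $w$ or $f$. We reveal which part produced each example, and condition on this information. This can only increase the total variation.

Let $\mathcal D$ be the examples from the first part. They have the same law under both hypotheses.

Under $f=0$, the $n_2\le n$ examples from the second part have a law independent of $w$. Under the alternative, each has likelihood ratio $1+sf(y-t_w)/a$.

We use the second moment method (Ingster and Suslina [2003]). Let $w,w'$ be independent draws from the posterior given $\mathcal D$. The conditional $\chi^2$ divergence between the hypotheses, averaged over $\mathcal D$, is

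$$E\{1+\kappa(w,w')\}^{n_2}-1,\qquad\kappa(w,w')=\frac1{a^2|I|}E_\xi\int f(y-t_w)f(y-t_{w'})\,dy.\tag{25}$$

Always $|\kappa|\le C\delta^2$. Without truncation, the last expectation equals

$$\frac1{2\pi}\int|\hat f(\omega)|^2\exp\{-\omega^2|w-w'|^2/2\}\,d\omega,$$

and truncation changes it by at most $n^{-3}$. By (24), $|\kappa|\le n^{-2}$ whenever $|w-w'|\ge\delta/\log n$. Hence (25) is at most

$$o(1)+\exp(Cm)\,P(|w-w'|<\delta/\log n).\tag{26}$$

*Spread of the posterior.* Let $g_w$ be the density of $\mathcal D$, and $\bar g$ its prior average. The first part is at least $\varphi(y-t_w)/2$. So for one example, the $\chi^2$ divergence between any two values of $w$ is at most $C\delta^2$. By convexity of the reciprocal,

$$\int\frac{g_w^2}{\bar g}\le\sup_{w''}\int\frac{g_w^2}{g_{w''}}\le(1+C\delta^2)^n\le\exp(Cm).$$

The law of $(w,\mathcal D,w')$ has density $g_w/\bar g$ relative to the law under which $w$ is drawn from the prior independently of $(\mathcal D,w')$. Under the latter law, the event in (26) has probability at most $(\log n)^{-(m-1)}$. The Cauchy–Schwarz inequality gives

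$$P(|w-w'|<\delta/\log n)\le\exp(Cm)(\log n)^{-(m-1)/2}.$$

Thus (26) tends to zero uniformly in $m\ge2$, and so does the total variation. ∎

## G Proof of Theorem 4

Given the dimension $q$, let $n=q^K$. Fix the integer $K$ so large that $m\ge q+2$ and $q^k\le n^\eta$ for large $q$. Put $\Omega_0=30\sqrt q/\delta$.

*The frequency.* We can find $\Omega\in[\Omega_0,2\Omega_0]$ with

$$\Big|\int\psi(r)\varphi(r)\sin(\Omega r)\,dr\Big|\ge c\,\Omega^{-k}(\log n)^{-2}.\tag{27}$$

For the lacunary loss, take a power of two and use (23).

For a spline loss, let $J_l$ be the jumps of $\rho^{(k)}$, at the points $r_l$. Since $\psi\varphi$ is odd, integration by parts and the Riemann–Lebesgue lemma show that the left side of (27) is

$$\Omega^{-k}\Big|\sum_lJ_l\varphi(r_l)\exp(i\Omega r_l)+o(1)\Big|.$$

The sum is Lipschitz in $\Omega$, and its mean square over $[\Omega_0,2\Omega_0]$ tends to $\sum_lJ_l^2\varphi(r_l)^2>0$. A search on a grid of constant mesh therefore finds $\Omega$.

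Let $f(r)=c_0\exp(-1/2)\varphi(r)\sin(\Omega r)$. By Lemma 5,

$$|\tau_f|\ge c\,\delta^kq^{-k/2}(\log n)^{-2}>2n^{-\eta}\delta^k.\tag{28}$$

We now turn $n$ pairs $(a_p,\vartheta_p)$ into $n$ examples. Two exceptional events of probability $o(1)$ appear below, and on them we answer arbitrarily. The statements about distributions hold up to this error.

*Step 1.* Extend each $a_p$ by independent normal coordinates to $\tilde a_p\sim N(0,I_{m-1})$. Draw a Haar orthogonal matrix $O$, and put $\xi_p=O\tilde a_p$.

Draw $\Lambda$ as the length of an independent $N(0,\Omega^2I_{m-1}/(10n))$ vector. With probability $1-o(1)$ we have $\Lambda^2\ge36q$. Compute

$$\tilde\vartheta_p=\vartheta_p+\sqrt{\Lambda^2-36q}\;\tilde a_{p,q+1}.$$

In the planted case $\tilde\vartheta_p=\Omega\,\xi_p^\top v+\zeta_p$ modulo $2\pi$, where

$$v=\Omega^{-1}O\big(6\sqrt q\,e,\ \sqrt{\Lambda^2-36q},\ 0,\dots,0\big).$$

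The vector $v$ is not known to us, but its law is $N(0,I/(10n))$. Given $(O,\Lambda,e)$, the $\xi_p$ and $\zeta_p$ are independent standard normal. Hence they are independent of $v$.

*Step 2.* Draw $w_0\sim N(0,I/n)$, and then $y_p\sim N(\xi_p^\top w_0,1)$ independently. The posterior of $w_0$ given all $(\xi_p,y_p)$ is $N(\bar w,V)$, where

$$V=\Big(nI+\sum_p\xi_p\xi_p^\top\Big)^{-1},\qquad\bar w=V\sum_p\xi_py_p.$$

With probability $1-o(1)$ we have $V\succeq I/(5n)$. Draw $w_1\sim N(\bar w,V-I/(10n))$ with fresh randomness.

In the planted case $w=w_1+v$ is a draw from this posterior. Therefore $(w,(\xi_p,y_p)_p)$ has the same law as $(w_0,(\xi_p,y_p)_p)$. In particular, given $w$, the $\xi_p$ and the residuals $r_p=y_p-\xi_p^\top w$ are independent standard normal.

*Step 3.* Draw conditionally independent signs $s_p$ with means

$$c_0\sin\{\Omega(y_p-\xi_p^\top w_1)-\tilde\vartheta_p\},$$

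and output the examples $((s_p,\xi_p),y_p)$.

In the null case the signs are fair and independent of $w_0$ and all $(\xi_p,y_p)$. Given $w_0$, the output is a sample from $P_{w_0,0}$.

In the planted case the mean of $s_p$ is $c_0\sin(\Omega r_p-\zeta_p)$. Averaging over $\zeta_p$ turns it into $f(r_p)/\varphi(r_p)$. So $(s_p,r_p)$ has density $\{\varphi(r)+sf(r)\}/2$. Given $w$, the output is a sample from $P_{w,f}$.

In both cases the regression vector has length at most $R/2$ with probability $1-o(1)$, so the environment belongs to $\mathcal P$. We answer "planted" when $|\check\tau|>n^{-\eta}\delta^k$. By (28), the answer is correct with probability at least $2/3-o(1)$ in each case.

All steps take time polynomial in $q$. The continuous outputs have bounded densities, so polynomial working precision changes the digits read by $\check\tau$ only with probability $o(1)$. This solves CLWE with advantage $1/3-o(1)$, and the theorem of Bruna et al. [2021] gives the last assertion. ∎
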